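\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\dl}{\delta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CFB}{C_{\mathsf{FB}}}
\newcommand{\RxF}{\mathsf{Rx}_F}
\newcommand{\RxN}{\mathsf{Rx}_N}
\newcommand{\bout}{\beta_{\mathrm{out}}}
\newcommand{\Cout}{\mathcal{C}_{\mathrm{out}}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\begin{document}

\title{The Distortion-Based Outer-Bound for Broadcast Erasure Channels:
A Counterexample and a Corrected Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vahid (2021) stated an outer-bound for the two-user broadcast erasure
channel with independent erasures of equal probability $\dl\in(0,1)$ and
state feedback of rate $\CFB$ from one receiver. It cannot be proved as
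stated: we show that it is false whenever $0<\CFB<H(\dl)$. We give a short
proof of a corrected distortion-based bound, which coincides with the
original at all other feedback rates. For fixed $\dl$, we also show that the
sum-capacity gain from feedback has order $\sqrt{\CFB}$ as $\CFB\to0$.
\end{abstract}

\section{Introduction}

A broadcast transmitter that learns which packets were lost can serve two
users with one retransmission. When the reports are themselves expensive, one
would like to know how much of this benefit survives their compression.
Vahid~\cite{vahid} studied this question for the two-user broadcast erasure
channel (BEC) with independent erasures of equal probability $\dl$, where one
receiver describes its channel state over a link of rate $\CFB$ and the other
is silent. Theorem~1 of~\cite{vahid} bounds the capacity region by two
straight lines. Their slopes are set by the least Hamming distortion at which
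the state can be described at rate $\CFB$.

This note set out to simplify the proof of that theorem. No proof at full
strength exists, because the theorem is false for every $\dl\in(0,1)$ and
every $0<\CFB<H(\dl)$. A user with a small rate needs only a small fraction
of the time slots, and a slow link can report the state perfectly in those
slots.

We therefore prove a corrected bound, in which the feedback rate is divided
by the fraction of the channel that the other user leaves free. It gives the
theorem of~\cite{vahid} in all the cases where that theorem is true, namely
$\CFB=0$ and $\CFB\ge H(\dl)$. The proof exchanges the two erasure patterns
one slot at a time and applies the chain rule. It needs no surrogate state
sequence, modified channel, or case distinction on $\dl$. Finally, we show
that for fixed $\dl$ and $\CFB\to0$ the corrected bound gives the right order
of the sum-capacity gain, while even the sum-rate consequence of the original
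bound fails.

\noindent{\bf Related Literature:}
The capacity region of the two-user BEC with delayed state feedback from both
receivers is known~\cite{gatzianas,wang}. Lin, Wang and Vahid~\cite{lin}
showed that feedback from one receiver achieves the same region. Our
counterexample is their result combined with time sharing. We reprove the one
rate pair that we need by adding random linear combinations to a repeated
bit, a known device that also appears in~\cite{tan}. Our converse keeps the
idea of~\cite{vahid} that a distortion-rate function should limit the value
of feedback. Its telescoping sum is of the kind behind the
Csisz\'ar--K\"orner identity~\cite{ck}, and its coordinatewise use of an
information budget is in the spirit of Marton's transportation
argument~\cite{marton}. Our sum-rate scheme sends a mixture and later resolves
it with a common message, following the pattern of~\cite{mat,sw,kim}. General
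schemes of this type with compressed feedback are due to Wu and
Wigger~\cite{wu}. Square-root gains from a low-rate link are known for encoder
cooperation in multiple access channels; see~\cite{noorzad}. We know of no
earlier correction of~\cite{vahid}.

\section{Problem Formulation}
\label{sec:model}

We use the model of~\cite{vahid}. Fix $\dl\in(0,1)$ and put $p=1-\dl$.
Logarithms are binary, and $H(\cdot)$ also denotes the binary entropy
function. Independent uniform messages $W_F$ and $W_N$, of rates $R_F$ and
$R_N$, are sent to receivers $\RxF$ and $\RxN$ in $n$ slots. For input
$X[t]\in\mathbb{F}_2$, the outputs are
\begin{align}
Y_F[t]=S_F[t]X[t],\qquad Y_N[t]=S_N[t]X[t].
\end{align}
All $2n$ states are i.i.d.\ Bernoulli$(p)$ and independent of the messages.
Each receiver knows its own state. We say that it \emph{hears} a slot when
that state is $1$.

After slot $t$, $\RxF$ sends a symbol $K[t]\in\mathcal{K}[t]$, a function of
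$S_F^t$, to both other nodes. The alphabets may vary with time, subject to
\begin{align}
\label{eq:budget}
\sum_{\ell=1}^{t}\log|\mathcal{K}[\ell]|\le t\,\CFB,\qquad 1\le t\le n.
\end{align}
The input is $X[t]=f_t(W_F,W_N,K^{t-1})$. Receiver $\RxF$ decodes from
$(Y_F^n,S_F^n)$, and $\RxN$ decodes from $(Y_N^n,S_N^n,K^n)$. The capacity
region $\mathcal{C}$ is the closure of the set of rate pairs for which both
average error probabilities can be made to vanish as $n\to\infty$. We write
$\Csum$ for the maximum of $R_F+R_N$ over $\mathcal{C}$. All results below
concern this model.

\section{Main Results}

Let $\mu=\min\{\dl,p\}$, let $D^*\in[0,\mu]$ solve
$H(D^*)=(H(\dl)-\CFB)^+$, and put
\begin{align}
\bout=1+\dl\,(1-D^*/\mu).
\end{align}
Theorem~1 of~\cite{vahid} asserts that $\mathcal{C}\subseteq\Cout$, where
$\Cout$ is defined by
\begin{align}
\label{eq:old}
R_F+\bout R_N\le\bout\,p,\quad \bout R_F+R_N\le\bout\,p.
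\end{align}

\begin{theorem}[Counterexample]
\label{thm:false}
Suppose $0<\CFB<H(\dl)$. Let $L=\lceil1/\CFB\rceil$ and
$r=(1-\dl^2)/(2+\dl)$. Then
\begin{align}
\label{eq:pair}
(R_F,R_N)=\Big(\frac rL,\ \frac rL+\Big(1-\frac1L\Big)p\Big)
\end{align}
belongs to $\mathcal{C}$ and violates the first inequality
in~\eqref{eq:old}. The pair with its coordinates exchanged belongs to
$\mathcal{C}$ and violates the second.
\end{theorem}

For example, let $\dl=0.4$ and $\CFB=1/2$. Then
$(0.175,0.475)\in\mathcal{C}$. However, $D^*>0.1$ and $\bout<1.3$, so at
$R_N=0.475$ the bound~\eqref{eq:old} requires $R_F<0.1625$.

To state the correction, let $S$ be Bernoulli$(p)$ and define
\begin{align}
\label{eq:phi}
\varphi(c)=\max\big\{\E[(S-p)\hat S]:\ I(S;\hat S)\le c\big\},
\end{align}
where $\hat S$ takes values in $\{0,1\}$. The weighted Hamming distortion
with $d(1,0)=\dl$, $d(0,1)=p$ and $d(s,s)=0$ satisfies
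\begin{align}
\label{eq:dist}
\E\,d(S,\hat S)=p\dl-\E[(S-p)\hat S].
\end{align}
Thus $p\dl-\varphi$ is a distortion-rate function, and $\varphi$ is
continuous, concave and nondecreasing~\cite[Ch.~10]{cover}. Also
$\varphi(0)=0$ and $\varphi(c)\le p\dl$, with equality for $c\ge H(\dl)$. Put
\begin{align}
\Phi(x)=x\,\varphi(\CFB/x)\ \text{ for }x>0,\qquad\Phi(0)=0.
\end{align}
This function is continuous. It is nondecreasing because $\varphi(c)/c$ is
nonincreasing.

\begin{theorem}[Corrected outer-bound]
\label{thm:outer}
For every $\CFB\ge0$, each $(R_F,R_N)\in\mathcal{C}$ satisfies $R_j\le p$ and
\begin{align}
\label{eq:new}
R_F+R_N\le p+\Phi(1-R_j/p),\qquad j\in\{F,N\}.
\end{align}
\end{theorem}

For comparison with~\eqref{eq:old}, let $i$ be the user other than $j$, and
suppose $x_j=1-R_j/p>0$. Then~\eqref{eq:new} reads
\begin{align}
R_i+\beta_jR_j\le\beta_j\,p,\qquad
\beta_j=1+\frac{\varphi(\CFB/x_j)}{p}.
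\end{align}
There are two changes. The rate $\CFB$ becomes $\CFB/x_j$, and the two kinds
of reconstruction error are weighted separately. For $\dl=1/2$ only the first
change remains.

\begin{corollary}
\label{cor}
The inclusion $\mathcal{C}\subseteq\Cout$ holds if and only if $\CFB=0$ or
$\CFB\ge H(\dl)$.
\end{corollary}

\begin{proof}
If $\CFB=0$, then $\Phi=0$ and $\bout=1$. If $\CFB\ge H(\dl)$, then
$\Phi(x)=p\dl x$ on $[0,1]$ and $\bout=1+\dl$. In both cases~\eqref{eq:new}
is~\eqref{eq:old}. Theorem~\ref{thm:false} covers all other rates.
\end{proof}

The pair~\eqref{eq:pair} is asymmetric, so one might hope that the sum-rate
bound plotted in~\cite[Fig.~2]{vahid} is still valid. At low feedback rates
it is not.

\begin{theorem}[Sum-capacity]
\label{thm:sum}
For every $\CFB\ge0$,
\begin{align}
\label{eq:sum}
\Phi\Big(\frac{p}{1+p}\Big)\le\Csum-p\le\Phi\Big(\frac12\Big).
\end{align}
For fixed $\dl$, we have $\Csum-p=\Theta(\sqrt{\CFB})$ as $\CFB\to0$, and
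$\Csum$ exceeds the largest sum-rate in $\Cout$ for all sufficiently small
$\CFB>0$.
\end{theorem}

The lower bound uses a lossy description of the state, as~\cite{vahid}
suggested one might. We do not determine $\mathcal{C}$ exactly for
$0<\CFB<H(\dl)$.

\section{Proof of Theorem~\ref{thm:false}}

\noindent{\bf Overview}: We achieve $(r,r)$ with one feedback bit per slot,
and then run that code in every $L$th slot only.

\noindent{\bf Step~1}: The following is a special case of the result
of~\cite{lin}. We prove it so that the counterexample can be checked on its
own.

\begin{claim}
\label{cl:full}
With $K[t]=S_F[t]$ in every slot, rate pairs arbitrarily close to $(r,r)$ are
achievable.
\end{claim}

\begin{proof}
Fix a small $\eta>0$, let $k=\lfloor(1-\dl^2-\eta)m\rfloor$, and write the
messages as $a,b\in\mathbb{F}_2^k$, with $a$ intended for $\RxF$. Put
$a_\ell=0$ for $\ell>k$. The code is specified by a matrix
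$\Gamma\in\mathbb{F}_2^{m\times k}$ and vectors $\rho_t\in\mathbb{F}_2^m$,
all drawn independently and uniformly. Below, $o(m)$ denotes a term whose
ratio to $m$ tends to zero in probability.

Phase~1 sends $w=\Gamma b$ in $m$ slots. Let $\mathcal{A}$ be the set of
these slots that $\RxF$ hears. Phase~2 lasts $\lfloor(1+\dl)m\rfloor$ slots
and sends
\begin{align}
X[t]=a_{\ell(t)}+\sum_{s\in\mathcal{A}}\rho_{t,s}w_s,
\end{align}
where $\ell(t)-1$ is the number of earlier slots of Phase~2 heard by $\RxF$.
All nodes know $\mathcal{A}$ and $\ell(t)$ from the feedback.

Receiver $\RxF$ knows $w_s$ for $s\in\mathcal{A}$, so every slot that it hears
in Phase~2 gives it the next bit of $a$. It hears $(1-\dl^2)m+o(m)$ such
slots, and so decodes with probability tending to one.

For $\RxN$, call the slots sharing one value of $\ell(t)$ a \emph{run}. It
hears some slot of a run exactly when it hears the first slot of that run not
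erased at both receivers. If Phase~2 were continued forever, these events
would be independent across runs, each of probability $p/(1-\dl^2)$. Phase~2
contains $(1-\dl^2)m+o(m)$ runs. Hence $\RxN$ hears $(1-\dl^2)m+o(m)$ slots,
lying in $pm+o(m)$ distinct runs.

In each run, $\RxN$ adds the first symbol it heard, say $X[t']$, to every
later one $X[t]$. This cancels $a_{\ell(t)}$ and leaves
$\sum_{s\in\mathcal{A}}(\rho_{t,s}+\rho_{t',s})w_s$. It obtains
$p\dl m+o(m)$ equations in this way. Given the states, their coefficient
vectors are independent and uniform on $\mathbb{F}_2^{\mathcal{A}}$, since
each involves a vector $\rho_t$ that occurs in no other.

From Phase~1, $\RxN$ knows $pm+o(m)$ coordinates of $w$, and it lacks
$p\dl m+o(m)$ of those in $\mathcal{A}$. By the union bound, a uniform binary
$q\times q'$ matrix has dependent columns with probability at most
$2^{q'-q}$. So the new equations, restricted to the lacking coordinates, have
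rank $p\dl m+o(m)$. Altogether $\RxN$ knows $M\Gamma b$ for a known matrix $M$
that is independent of $\Gamma$ and has rank $(1-\dl^2)m+o(m)$. Given $M$,
the map $M\Gamma$ fails to be injective with probability at most
$2^{k-\operatorname{rank}M}$. Thus $\RxN$ also decodes with probability
tending to one.

Some fixed choice of $\Gamma$ and the $\rho_t$ has total error probability no
larger than the average. Both rates tend to $(1-\dl^2-\eta)/(2+\dl)$.
\end{proof}

\noindent{\bf Step~2}: Run this code in slots $L,2L,3L,\dots$. In all other
slots take $|\mathcal{K}[t]|=1$ and send further data to $\RxN$ with an
ordinary erasure code of rate close to $p$. The
constraint~\eqref{eq:budget} holds because $\lfloor t/L\rfloor\le t\,\CFB$.
Hence the pair~\eqref{eq:pair} lies in $\mathcal{C}$. For any $\beta$, it
satisfies
\begin{align}
R_F+\beta R_N-\beta p=\frac{(1+\beta)r-\beta p}{L}
=\frac{p\,(1+\dl-\beta)}{L(2+\dl)}.
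\end{align}
This is positive for every $\beta<1+\dl$. Since $\CFB<H(\dl)$ gives $D^*>0$,
we have $\bout<1+\dl$. Giving the other slots to $\RxF$ instead yields the
exchanged pair.\hfill$\square$

\noindent{\bf Remark}: This code also locates the error in~\cite{vahid}.
Step~$(h)$ in the proof of Claim~4 there uses a surrogate for $S_F^n$ that
produces the same feedback. In every slot, it bounds by $p\bout$ the
probability that the surrogate state or $S_N[t]$ equals $1$. In slots
$L,2L,\dots$ of our code, the feedback forces the surrogate to equal $S_F[t]$,
so this probability is $1-\dl^2>p\bout$. These are the only slots that carry
any entropy given $W_N$.

\section{Proof of Theorem~\ref{thm:outer}}

\noindent{\bf Overview}: By Fano's inequality, the sum-rate exceeds $p$ by at
most a difference of two output entropies. We write this difference as a sum
of covariances between $S_F[t]$ and quantities that depend on it only through
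the feedback. The function $\varphi$ bounds such covariances.

\noindent{\bf Derivation}: Let $\{i,j\}=\{F,N\}$ and $G=(S_F^n,S_N^n)$. Note
that $G$ determines $K^n$ and is independent of the messages. Put
\begin{align*}
h_i=H(Y_i^n|W_j,G),\qquad h_j=H(Y_j^n|W_j,G)=npx,
\end{align*}
where the last equality defines $x$. Since $H(Y_j^n|G)\le np$, Fano's
inequality gives, with $\epsilon_n\to0$,
\begin{align}
n(R_i-\epsilon_n)&\le I(W_i;Y_i^n|W_j,G)\le h_i,\label{eq:fano1}\\
n(R_j-\epsilon_n)&\le I(W_j;Y_j^n|G)\le np-h_j.\label{eq:fano2}
\end{align}

\begin{claim}
\label{cl:key}
Every code satisfies $h_i-h_j\le n\,\Phi(x)$.
\end{claim}

\begin{proof}
{\bf Step~1} (exchange the states). For a fixed feedback sequence $k^n$ and a
set $T$ of slots, let
\begin{align*}
g_{k^n}(T)=H\big((f_t(W_F,W_N,k^{t-1}))_{t\in T}\,\big|\,W_j\big),
\end{align*}
and let $g=g_{K^n}$, a random set function. As $G$ is independent of the
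messages, $h_\ell=\E\,g(\{t:S_\ell[t]=1\})$ for $\ell\in\{i,j\}$. Define
\begin{align*}
A_t&=\{s<t:S_j[s]=1\},\qquad B_t=\{s>t:S_i[s]=1\},\\
u_t&=g(A_t\cup\{t\})-g(A_t),\\
v_t&=g(A_t\cup B_t\cup\{t\})-g(A_t\cup B_t).
\end{align*}
For each value of $G$, both $u_t$ and $v_t$ are conditional entropies of the
same bit, and $v_t$ has more conditioning. So $0\le v_t\le u_t\le1$.

The variable $u_t$ depends only on states before time $t$, so it is
independent of $(S_F[t],S_N[t])$. Telescoping along the sets $A_t$ gives
\begin{align}
\label{eq:u}
npx=h_j=\sum_t\E\big[S_j[t]u_t\big]=p\sum_t\E\,u_t.
\end{align}
The sets $A_{t+1}\cup B_t$, $0\le t\le n$, pass from the slots heard by $i$ to
the slots heard by $j$, and the $t$th step can change only slot $t$.
Telescoping along them gives
\begin{align}
h_i-h_j&=\sum_t\E\big[(S_i[t]-S_j[t])v_t\big]\nonumber\\
&=\pm\sum_t\E\big[(S_F[t]-p)v_t\big],\label{eq:v}
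\end{align}
with the plus sign if $i=F$. The second equality holds because $S_N[t]$ is
independent of $(K^n,A_t,B_t)$, and hence of $v_t$.

\noindent{\bf Step~2} (count the feedback). Let $Z_t=(S_F[s])_{s<t}$ if $j=F$,
and $Z_t=(S_F[s])_{s>t}$ if $j=N$. Then $(u_t,v_t)$ is a function of
$(K^n,S_N^n,Z_t)$, and $S_F[t]$ is independent of $(S_N^n,Z_t)$. The chain
rule, taken forward or backward in time, gives
\begin{align}
\sum_tI(S_F[t];u_t,v_t)&\le\sum_tI(S_F[t];K^n|S_N^n,Z_t)\nonumber\\
&=I(S_F^n;K^n|S_N^n)\le n\CFB.\label{eq:info}
\end{align}

\noindent{\bf Step~3} (round to bits). Draw $Q$ uniformly from
$\{1,\dots,n\}$ and $\xi$ uniformly from $[0,1]$, independently of each other
and of everything else. Set
\begin{align*}
S=S_F[Q],\qquad U=\mathbf{1}\{\xi<u_Q\},\qquad V=\mathbf{1}\{\xi<v_Q\}.
\end{align*}
Then $V\le U$, and $S$ is Bernoulli$(p)$ and independent of $(Q,U)$.
By~\eqref{eq:u}, $\Pr(U=1)=x$. By~\eqref{eq:v},
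$h_i-h_j=\pm n\,\E[(S-p)V]$. If $x=0$, then $V=0$ and we are done. Otherwise,
data processing and~\eqref{eq:info} give
\begin{align*}
x\,I(S;V|U=1)\le I(S;U,V,Q)=I(S;U,V|Q)\le\CFB.
\end{align*}
Conditionally on $U=1$, both $V$ and $1-V$ are therefore admissible choices of
$\hat S$ in~\eqref{eq:phi} with $c=\CFB/x$. Hence
\begin{align*}
\big|\E[(S-p)V]\big|=x\,\big|\E[(S-p)V\,|\,U=1]\big|\le\Phi(x),
\end{align*}
which proves the claim.
\end{proof}

Adding~\eqref{eq:fano1} and~\eqref{eq:fano2} now gives
$R_F+R_N\le p+\Phi(x)+2\epsilon_n$, while~\eqref{eq:fano2} alone gives
$0\le x\le1-(R_j-\epsilon_n)/p$. Since $\Phi$ is nondecreasing and continuous,
letting $n\to\infty$ and passing to the closure proves the
theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sum}}

\noindent{\bf Overview}: If $R_F+R_N\ge p$, then some $R_j\ge p/2$, so the
upper bound in~\eqref{eq:sum} follows from Theorem~\ref{thm:outer}. For the
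lower bound we send sums of two bits, one for each user, and let the feedback
decide which summand is later revealed to both. The case $\CFB=0$ is trivial,
so let $\CFB>0$.

\noindent{\bf Step~1} (one round). Put $x_0=p/(1+p)$ and $c=\CFB/x_0$. Fix
$\eta>0$ and take $m$ large. By the rate-distortion
theorem~\cite[Ch.~10]{cover} and~\eqref{eq:dist}, there is a map
$S_F^m\mapsto\hat S^m\in\{0,1\}^m$ with at most $2^{mc}$ values such that
\begin{align}
\label{eq:quant}
\sum_{t=1}^m\E\big[(S_F[t]-p)\hat S_t\big]\ge m(\varphi(c)-\eta).
\end{align}
By the channel coding theorem~\cite[Ch.~7]{cover}, there is an erasure code
carrying $m$ bits in $m'=\lceil(1+\eta)m/p\rceil$ slots with maximal error
probability at most $\eta$.

A round has inputs $a,b\in\mathbb{F}_2^m$ and lasts $m+m'$ slots. The
transmitter first sends $a+b$, and $\RxF$ feeds back the index of $\hat S^m$.
The transmitter then sends, with the erasure code, the word $z$ given by
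$z_t=a_t$ if $\hat S_t=0$ and $z_t=b_t$ if $\hat S_t=1$.

Let $O_F$ and $O_N$ be all that the two receivers observe in the round,
including $\hat S^m$. Take $a,b$ independent and uniform. From $(O_F,z)$ one
recovers $a_t$ whenever $\hat S_t=0$ or $S_F[t]=1$. From $(O_N,z)$ one
recovers $b_t$ whenever $\hat S_t=1$ or $S_N[t]=1$. By Fano's inequality,
$H(z|O_F)$ and $H(z|O_N)$ are at most $1+\eta m$. Therefore
\begin{align*}
I(a;O_F)&\ge\sum_t\E\big[1-\hat S_t+\hat S_tS_F[t]\big]-1-\eta m,\\
I(b;O_N)&\ge\sum_t\E\big[\hat S_t+(1-\hat S_t)p\big]-1-\eta m.
\end{align*}
By~\eqref{eq:quant}, their sum is at least $m(1+p+\varphi(c)-3\eta)-2$.

\noindent{\bf Step~2} (many rounds). Successive rounds form a memoryless
channel. Give the users independent random codebooks with i.i.d.\ uniform
letters $a$ and $b$, respectively. Averaged over the other user's codebook,
each user sees a memoryless point-to-point channel. Random coding thus
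achieves $I(a;O_F)$ and $I(b;O_N)$ bits per round simultaneously. A round uses
at most $mc\le(m+m')\CFB$ feedback bits, so one idle round at the start
ensures~\eqref{eq:budget} at no asymptotic cost. Letting $m\to\infty$ and then
$\eta\to0$, we obtain
\begin{align}
\Csum\ge\frac{1+p+\varphi(c)}{1+1/p}=p+\Phi(x_0).
\end{align}

\noindent{\bf Step~3} (low feedback rates). For $0\le c\le p\dl$, we have
\begin{align}
\label{eq:sqrt}
\tfrac12\sqrt{p\dl c}\le\varphi(c)\le\sqrt{(c\ln2)/8}.
\end{align}
For the left side, take $\Pr(\hat S=1|S)=\frac12+\theta(S-p)$ with
$\theta=\sqrt{c/(4p\dl)}\le\frac12$. Then $\E[(S-p)\hat S]=\theta p\dl$, and
$H(\frac12+y)\ge1-4y^2$ gives $I(S;\hat S)\le4\theta^2p\dl=c$. The right side
is Pinsker's inequality, because the law of $(S,\hat S)$ is at total variation
distance $2|\E[(S-p)\hat S]|$ from the product of its marginals. Together,
\eqref{eq:sum} and~\eqref{eq:sqrt} give $\Csum-p=\Theta(\sqrt{\CFB})$.

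On the other hand, adding the inequalities~\eqref{eq:old} shows that every
pair in $\Cout$ satisfies
\begin{align}
\label{eq:oldsum}
R_F+R_N-p\le p\,\frac{\bout-1}{\bout+1}\le\frac{p\dl\,(\mu-D^*)}{2\mu}.
\end{align}
If $\dl\ne\frac12$, then $H'(\mu)>0$, and concavity gives
$\mu-D^*\le\CFB/H'(\mu)$. The right side of~\eqref{eq:oldsum} is then
$O(\CFB)$, which is smaller than $\Csum-p$ for small $\CFB>0$.

If $\dl=\frac12$, then
$\varphi(c)=\frac14-\frac12H^{-1}(1-c)\sim\sqrt{(c\ln2)/8}$ as $c\to0$, where
$H^{-1}$ takes values in $[0,\frac12]$. The right side of~\eqref{eq:oldsum}
equals $\varphi(\CFB)/2$, whereas $\Phi(x_0)=\varphi(3\CFB)/3$. The ratio of
the latter to the former tends to $2/\sqrt3>1$.\hfill$\square$

For example, at $\dl=0.4$ and $\CFB=0.01$, the bounds~\eqref{eq:sum}
and~\eqref{eq:sqrt} give $\Csum\ge0.615$. Here $D^*>0.38$, so
\eqref{eq:oldsum} allows only sum-rates below $0.606$.

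\end{document}
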